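\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short convergence proof for parallel variational integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boundary value problems for variational integrators can be solved in parallel by block Jacobi and Jacobi--Newton iterations. A theorem of Ferraro, Mart\'in de Diego and Sato Mart\'in de Almagro asserts a single-step convexity property, and hence local convergence, for every discretization of order $2\gamma-1$ of a positive-definite Lagrangian of order $\gamma$. The statement is false as printed. We make three amendments, show by examples that none of them can be omitted, and give a short, self-contained proof of the amended theorem for every $\gamma$. An integration by parts takes the place of the explicit matrix computations of the original argument, and the constants do not depend on the number of steps.
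\end{abstract}

\tableofcontents

\section{Introduction}

In this paper we simplify and correct the convergence theory of the parallel method introduced by Ferraro, Mart\'in de Diego and Sato Mart\'in de Almagro in \cite{FMS}. Their method solves the discrete Euler--Lagrange equations \cite{MW}
\begin{equation}\label{eq:DEL}
D_2L_d(x_{k-1},x_k)+D_1L_d(x_k,x_{k+1})=0,\quad 1\le k\le N-1 \qquad\hbox{\bf (DEL equations)}
\end{equation}
with $x_0,x_N$ prescribed, by repeatedly solving the $k$-th equation for $x_k$ while its neighbors are frozen. Here $L_d$ is a discretization, with time step $h$, of a Lagrangian $L(q,\dot q,\dots,q^{(\gamma)})$.

The theory in \cite{FMS} has two parts. The first is a criterion \cite[Theorem 10]{FMS}: the iteration converges locally if, at every step, the Hessian
\begin{equation}\label{eq:blocks}
\mathrm H_k=D^2L_d(x_k,x_{k+1})=
\begin{pmatrix}\mathcal A_k&\mathcal C_k\\ \mathcal C_k^\top&\mathcal B_k\end{pmatrix}
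\end{equation}
is positive semi-definite, and all the $\mathcal A_k$ or all the $\mathcal B_k$ are positive-definite. The second is the main theorem \cite[Theorem 14]{FMS}. It asserts that the criterion is met for small $h$, so that the iteration converges, whenever $\partial^2L/\partial q^{(\gamma)}\partial q^{(\gamma)}$ is positive-definite and $L_d$ is consistent to order $2\gamma-1$.

Taken literally, this assertion is false, already for the exact discrete Lagrangian of the harmonic oscillator. What we prove, in Theorem~\ref{thm:main}, is the assertion with the following amendments.
\begin{enumerate}
\item The consistency estimate must hold together with two derivatives. This is used in the proof of \cite[Proposition 13]{FMS}, although it is missing from the definition of consistency given there.
\item The criterion is met after adding to $L_d$ an explicit telescoping term, which changes neither the DEL equations nor the iteration.
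\item The total time $Nh$ must not exceed a constant. For a given $N$, this is just one more smallness condition on $h$.
\end{enumerate}
The examples in Section~\ref{sec:examples} show that none of the three can be omitted. The last two are unnecessary when the Hessian of $L$ in all its variables is positive-definite.

The argument in \cite{FMS}, which is the only earlier one we know of, computes the leading term of the Hessian of the exact discrete Lagrangian from matrices of Taylor coefficients. Its signature is then found through a Schur complement and an explicit $LU$ factorization, verified by creative telescoping. That leading term is only semi-definite, a property which the neglected terms can destroy. We compute no entry of the Hessian. One integration by parts (Lemma~\ref{lem:average}) shows that $\mathrm H_k$ is close to the second variation of the continuous action (Proposition~\ref{prop:hessian}), and the second variation becomes positive when a total derivative is added. No result of \cite{FMS} is used.

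The ingredients have a history. Changes of variables that remove the singularity at $h=0$ were developed by Patrick and Cuell \cite{PC} for $\gamma=1$. For general $\gamma$, Colombo, Ferraro and Mart\'in de Diego \cite[Section 2.4]{CFM} use moments of $q^{(\gamma)}$ against orthogonal polynomials. Our variables are such moments divided by powers of $h$, and identity \eqref{eq:parts} is the classical formula of ``differentiation by integration'' surveyed in \cite{DK}. The identification of a Hessian with a second variation is familiar from Morse theory \cite[\S16]{Milnor}. Adding the derivative of a quadratic form is Legendre's device \cite[Chapter 5]{GF}, and a discrete version of it is used in numerical optimal control \cite{VZQD}. Our contribution is to combine these ideas into the estimate of Proposition~\ref{prop:hessian} and the corrected theorem.

\section{Continuous and discrete variational equations}

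\subsection{Higher-order Lagrangians}

The matrices \eqref{eq:blocks} are computed in coordinates, so we let $Q$ be an open subset of $\mathbb R^n$ and $T^{(j)}Q=Q\times\mathbb R^{jn}$. Fix $\gamma\ge1$. For a curve $u$ in $\mathbb R^n$ we write
\[
u^{[j]}=(u,\dot u,\dots,u^{(j)}),\qquad
b_h(u)=\bigl(u^{[\gamma-1]}(0),u^{[\gamma-1]}(h)\bigr),\qquad
\|u\|_h^2=\int_0^h|u^{[\gamma]}|^2\,dt,
\]
where $|\cdot|$ is the Euclidean norm.

Throughout, $L\colon T^{(\gamma)}Q\to\mathbb R$ is of class $C^\ell$ with $\ell\ge2\gamma$, as in \cite{FMS}, and the matrix $\mathcal W=\partial^2L/\partial q^{(\gamma)}\partial q^{(\gamma)}$ is positive-definite (p.d.). In terms of the Ostrogradsky momenta \cite{LR}, the Euler--Lagrange equations read
\begin{equation}\label{eq:EL}
p_{\gamma-1}=\frac{\partial L}{\partial q^{(\gamma)}},\qquad
\dot p_\alpha=\frac{\partial L}{\partial q^{(\alpha)}}-p_{\alpha-1}\quad(0\le\alpha\le\gamma-1),\qquad p_{-1}=0.
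\end{equation}
Let $q_z$ be the solution with initial value $q_z^{[2\gamma-1]}(0)=z$. We need two standard consequences of \eqref{eq:EL}. The first is the formula for the first variation: for every $C^\gamma$ curve $u$,
\begin{equation}\label{eq:first}
\int_0^hDL(q_z^{[\gamma]})\,u^{[\gamma]}\,dt=\Bigl[\,\sum_{\alpha=0}^{\gamma-1}p_\alpha\cdot u^{(\alpha)}\Bigr]_0^h,
\end{equation}
which is a linear function of $b_h(u)$.

The second is that the flow $(t,z)\mapsto q_z^{[2\gamma-1]}(t)$ is of class $C^{\ell-\gamma}$. Indeed, the map $q^{[2\gamma-1]}\mapsto(q^{[\gamma-1]},p_{\gamma-1},\dots,p_0)$ is $C^{\ell-\gamma}$, and its Jacobian is block triangular with diagonal blocks $I$ and $\pm\mathcal W$. In these new local coordinates \eqref{eq:EL} is a first-order system of class $C^{\ell-1}$. Thus the flow is $C^2$ unless $\gamma=1$ and $\ell=2$. We set that case aside until Remark~\ref{rem:C2}.

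\subsection{Consistent discretizations}

A discrete Lagrangian is a $C^2$ function $L_d\colon T^{(\gamma-1)}Q\times T^{(\gamma-1)}Q\to\mathbb R$ depending on a time step $h>0$. The endpoints of a solution and the exact discrete Lagrangian are given by
\[
\Phi_h(z)=b_h(q_z),\qquad L_d^e(\Phi_h(z))=\int_0^hL(q_z^{[\gamma]})\,dt .
\]

\begin{definition}\label{def:order}
Let $U\subset T^{(2\gamma-1)}Q$ be open with compact closure. We call $L_d$ \textbf{consistent to order $r$} on $U$ if
\[
(L_d-L_d^e)(\Phi_h(z))=h^{r+1}g_h(z),\qquad z\in U,
\]
where $g_h$ is $C^2$ and $g_h$, $Dg_h$, $D^2g_h$ are bounded on $U$, uniformly for small $h$. A sequence $(x_0,\dots,x_N)$ is \textbf{admissible} if every pair $(x_k,x_{k+1})$ belongs to $\Phi_h(U)$.
\end{definition}

Consistency says nothing about $L_d$ outside $\Phi_h(U)$, which is why only admissible sequences are considered.

\begin{remark}
Definition 4 of \cite{FMS} bounds $g_h$ alone. The two definitions agree when the left-hand side is smooth in $(h,z)$ near $\{0\}\times\overline U$. In that case the bound on $g_h$ forces the Taylor coefficients of $h^0,\dots,h^r$ to vanish, and the integral form of the remainder bounds the derivatives of $g_h$.
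\end{remark}

\section{The parallel iterations}

Fix $x_0$ and $x_N$, and regard the discrete action $F=\sum_{k=0}^{N-1}L_d(x_k,x_{k+1})$ as a function of $x=(x_1,\dots,x_{N-1})$. Equations \eqref{eq:DEL} say that $\nabla F(x)=0$. The Hessian $\mathrm H(x)$ of $F$ is block tridiagonal, and we denote its block diagonal part by $\mathcal D(x)$. The two update rules $x\mapsto\bar x$ of \cite{FMS} are
\begin{align*}
&\frac{\partial F}{\partial x_k}(x_1,\dots,\bar x_k,\dots,x_{N-1})=0,\quad 1\le k\le N-1 &&\hbox{\bf (Jacobi)},\\
&\bar x=x-\mathcal D(x)^{-1}\nabla F(x)&&\hbox{\bf (Jacobi--Newton)}.
\end{align*}
A method \textbf{converges locally} to a solution $x^*$ if its iterates tend to $x^*$ for every initial guess close enough to $x^*$. In the Jacobi rule, $\bar x_k$ is understood to be the root near $x_k^*$. Both rules depend only on $\nabla F$.

\section{Convergence}

\subsection{Conditions on the discrete action}

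For completeness we first prove the criterion of \cite{FMS}. The following lemma and its proof are classical \cite{Axelsson,OR}.

\begin{lemma}\label{lem:jacobi}
If $\nabla F(x^*)=0$ and $\mathrm H(x^*)$ is p.d., then both methods converge locally to $x^*$.
\end{lemma}

\begin{proof}
Write $\mathrm H(x^*)=\mathcal D+\mathcal R$ with $\mathcal D=\mathcal D(x^*)$. Conjugation by $\operatorname{diag}(I,-I,I,\dots)$ turns this matrix into $\mathcal D-\mathcal R$. Hence $\mathcal D\pm\mathcal R$ are both p.d., that is, $|v^\top\mathcal Rv|<v^\top\mathcal Dv$ for $v\ne0$. So $\mathcal D$ defines an inner product, for which $J=-\mathcal D^{-1}\mathcal R$ is self-adjoint and has norm less than $1$. Both rules satisfy
\begin{equation}\label{eq:linear}
\bar x-x^*=J(x-x^*)+o(|x-x^*|).
\end{equation}
For Jacobi this is the implicit function theorem. For Jacobi--Newton it follows from the continuity of $\mathcal D(x)$ and from $\nabla F(x)=(\mathcal D+\mathcal R)(x-x^*)+o(|x-x^*|)$. Near $x^*$, each iteration therefore multiplies the $\mathcal D$-norm of the error by at most a fixed factor less than $1$.
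\end{proof}

The next statement is \cite[Theorem 10]{FMS}, and the argument is the one given there. We allow the $k$-th summand of $F$ to be any $C^2$ function $L_{d,k}(x_k,x_{k+1})$, with Hessian $\mathrm H_k$ partitioned as in \eqref{eq:blocks}. This does not affect Lemma~\ref{lem:jacobi}.

\begin{theorem}\label{thm:discrete}
If every $\mathrm H_k$ is positive semi-definite, then so is $\mathrm H(x)$. If moreover all the $\mathcal A_k$ or all the $\mathcal B_k$ are p.d., then $\mathrm H(x)$ is p.d., and both methods converge locally to $x$ when $\nabla F(x)=0$.
\end{theorem}

\begin{proof}
With $v_0=v_N=0$, the number $v^\top\mathrm H(x)v$ is the sum over $k$ of the quadratic forms $\mathrm H_k$ evaluated at $(v_k,v_{k+1})$, all of which are nonnegative. If $v_i$ and $v_j$ are the first and last nonzero blocks of $v$, two of the summands are $v_i^\top\mathcal B_{i-1}v_i$ and $v_j^\top\mathcal A_jv_j$. Under the additional hypothesis one of them is positive. Now apply Lemma~\ref{lem:jacobi}.
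\end{proof}

\subsection{Discretizations of a continuous Lagrangian}

Consistency is expressed in terms of the initial value $z$, whereas $\mathrm H_k$ involves derivatives with respect to the endpoints. We connect the two by a quantity that is close to $z$ and depends \emph{linearly} on the endpoints. Below, $C$ denotes constants that may change from line to line but do not depend on $h$, $z$, or the vectors and curves involved.

For $0\le m\le\gamma-1$, let $w_m(s)$ be the multiple of $s^m(1-s)^m$ whose integral over $[0,1]$ is $1$. For a $C^{2\gamma-1}$ curve $u$, put
\[
M_hu=\bigl(u^{[\gamma-1]}(0),\mu_0,\dots,\mu_{\gamma-1}\bigr),\qquad
\mu_m=\int_0^1u^{(\gamma+m)}(hs)\,w_m(s)\,ds.
\]
The formula makes sense at $h=0$, where it gives $M_0u=u^{[2\gamma-1]}(0)$.

\begin{lemma}\label{lem:average}
For $0<h\le1$ there is a square matrix $P_h$ such that, for all $u$,
\[
M_hu=P_h\,b_h(u)\qquad\text{and}\qquad |M_hu|^2\le Ch^{1-2\gamma}\|u\|_h^2 .
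\]
\end{lemma}

\begin{proof}
Since $w_m$ vanishes to order $m$ at both $0$ and $1$, integrating by parts $m$ times gives
\begin{equation}\label{eq:parts}
\mu_m=(-h)^{-m}\int_0^1u^{(\gamma)}(hs)\,w_m^{(m)}(s)\,ds.
\end{equation}
The polynomial $w_m^{(m)}$ has degree $m<\gamma$, so $\gamma$ further integrations by parts leave only boundary terms. These are linear in $b_h(u)$, which proves the first claim.

For $y=u^{[\gamma-1]}$ we have $|y(0)|\le h^{-1}\int_0^h|y|\,dt+\int_0^h|\dot y|\,dt$. Together with \eqref{eq:parts}, this gives $|M_hu|\le Ch^{-\gamma}\int_0^h|u^{[\gamma]}|\,dt$. The second claim follows by the Cauchy--Schwarz inequality.
\end{proof}

Denote the second variation of the action along $q_z$ by
\[
I_z(\eta)=\int_0^hD^2L(q_z^{[\gamma]})(\eta^{[\gamma]},\eta^{[\gamma]})\,dt.
\]

\begin{proposition}\label{prop:hessian}
Let $L_d$ be consistent to order $2\gamma-1$ on $U$. There are $h_0,C_0>0$ such that, for all $0<h\le h_0$, $z\in U$ and $v\in\mathbb R^{\gamma n}\times\mathbb R^{\gamma n}$, some $C^{2\gamma-1}$ curve $\eta$ satisfies
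\[
b_h(\eta)=v\qquad\text{and}\qquad
\bigl|D^2L_d(\Phi_h(z))(v,v)-I_z(\eta)\bigr|\le C_0h\,\|\eta\|_h^2 .
\]
\end{proposition}

\begin{proof}
Since the flow is $C^2$, the map $\Psi_h(z)=M_hq_z$ is $C^2$ in $(h,z)$ near $\{0\}\times\overline U$. Also, $\Psi_0$ is the identity. By compactness, for small $h$ the matrix $D\Psi_h$ is invertible on $\overline U$, and $(D\Psi_h)^{-1}$ and $D^2\Psi_h$ are bounded uniformly in $h$. Thus the local inverses of $\Psi_h$ have uniformly bounded first and second derivatives. By Lemma~\ref{lem:average} we have $\Psi_h=P_h\circ\Phi_h$. So $\Phi_h$ is a local diffeomorphism as well, and $\Phi_h^{-1}=\Psi_h^{-1}\circ P_h$ near $\omega=\Phi_h(z)$. By the chain rule, near $\omega$,
\begin{equation}\label{eq:split}
L_d=L_d^e+h^{2\gamma}\,G_h\circ P_h,\qquad\text{where } G_h=g_h\circ\Psi_h^{-1}\text{ satisfies } |D^2G_h|\le C.
\end{equation}
In particular $L_d^e$ is $C^2$ there. We treat the two summands in turn.

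Put $z(\epsilon)=\Phi_h^{-1}(\omega+\epsilon v)$ and $u_\epsilon=q_{z(\epsilon)}-q_z$, so that $b_h(u_\epsilon)=\epsilon v$. Since the flow is $C^1$, we have $u_\epsilon=\epsilon\eta+o(\epsilon)$ in $C^{2\gamma-1}[0,h]$ for some curve $\eta$, and $b_h(\eta)=v$. Taylor's formula for $L$ gives
\[
L_d^e(\omega+\epsilon v)=L_d^e(\omega)+\int_0^hDL(q_z^{[\gamma]})\,u_\epsilon^{[\gamma]}\,dt+\frac{\epsilon^2}{2}I_z(\eta)+o(\epsilon^2).
\]
By \eqref{eq:first}, the integral is exactly linear in $\epsilon$. Hence $D^2L_d^e(\omega)(v,v)=I_z(\eta)$.

Finally, $P_h$ is linear and $P_hv=M_h\eta$. By Lemma~\ref{lem:average}, the second summand in \eqref{eq:split} contributes at most
\[
h^{2\gamma}\,|D^2G_h(P_h\omega)(P_hv,P_hv)|\le Ch^{2\gamma}|M_h\eta|^2\le C_0h\,\|\eta\|_h^2 .\qedhere
\]
\end{proof}

We can now prove the corrected form of \cite[Theorem 14]{FMS}. Write $t_k=kh$.

\begin{theorem}\label{thm:main}
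Suppose that $\mathcal W$ is p.d.\ and that $L_d$ is consistent to order $2\gamma-1$ on $U$. There are constants $h_0,\tau>0$ and $\lambda\ge0$ such that the following hold for every $0<h\le h_0$, every $N\ge2$ and every admissible sequence $(x_0,\dots,x_N)$.
\begin{enumerate}
\item All the blocks $\mathcal A_k$ and $\mathcal B_k$ in \eqref{eq:blocks} are p.d.
\item If $Nh\le\tau$, the discrete Lagrangians
\[
L_{d,k}(x_k,x_{k+1})=L_d(x_k,x_{k+1})+\frac\lambda2\bigl(t_{k+1}|x_{k+1}|^2-t_k|x_k|^2\bigr)
\]
have p.d.\ Hessians along the sequence, so they satisfy all the hypotheses of Theorem~\ref{thm:discrete}.
\item If $Nh\le\tau$, the Hessian $\mathrm H(x)$ of the action of $L_d$ is p.d. If in addition the sequence solves the DEL equations, the Jacobi and Jacobi--Newton methods for $L_d$ converge locally to it.
\end{enumerate}
If the full Hessian $D^2L$ is p.d., one can take $\lambda=0$ and $\tau=\infty$.
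\end{theorem}

\begin{proof}
Take $h_0$ and $C_0$ from Proposition~\ref{prop:hessian}. The points $q_z^{[\gamma]}(t)$ with $z\in\overline U$ and $0\le t\le h_0$ form a compact set, on which $\mathcal W\ge4cI$ and $|D^2L|\le K$ for some $c,K>0$. At these points, for $\xi=(y,a)\in\mathbb R^{\gamma n}\times\mathbb R^n$,
\[
D^2L(\xi,\xi)\ge4c|a|^2-2K|y||a|-K|y|^2\ge3c|a|^2-(K+K^2/c)|y|^2 .
\]
With $\lambda=3c+K+K^2/c$, this says that
\begin{equation}\label{eq:legendre}
D^2L(\xi,\xi)+\lambda|y|^2\ge3c|\xi|^2 .
\end{equation}
Set $\tau=c/(2\lambda)$, and decrease $h_0$ so that $h_0\le\tau$ and $C_0h_0\le c$.

Let $z\in U$ and $v=(v_0,v_1)\neq0$. Take $\eta$ from Proposition~\ref{prop:hessian}, and put $y=\eta^{[\gamma-1]}$. Then $y(0)=v_0$, $y(h)=v_1$, and both $|y|$ and $|\dot y|$ are at most $|\eta^{[\gamma]}|$. Whenever $[\theta,\theta+h]\subset[-\tau,\tau]$, we get
\[
(\theta+h)|v_1|^2-\theta|v_0|^2=\int_0^h\frac{d}{dt}\bigl((\theta+t)|y|^2\bigr)\,dt\ge\int_0^h|y|^2\,dt-2\tau\|\eta\|_h^2 .
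\]
Combining this with Proposition~\ref{prop:hessian} and \eqref{eq:legendre},
\begin{equation}\label{eq:positive}
\begin{split}
D^2L_d(\Phi_h(z))(v,v)+\lambda\bigl((\theta+h)|v_1|^2-\theta|v_0|^2\bigr)
&\ge(3c-C_0h-2\lambda\tau)\|\eta\|_h^2\\
&\ge c\,\|\eta\|_h^2>0 .
\end{split}
\end{equation}
The choices $\theta=0$, $v_1=0$ and $\theta=-h$, $v_0=0$ prove item 1. The choice $\theta=t_k$ proves item 2. The sum of the $L_{d,k}$ differs from $F$ by the constant $\frac\lambda2t_N|x_N|^2$, so item 3 follows from Theorem~\ref{thm:discrete}.

If $D^2L$ is p.d., then \eqref{eq:legendre} holds on the compact set with $\lambda=0$ and some $c>0$. Proposition~\ref{prop:hessian} then gives \eqref{eq:positive} with $\lambda=0$ as soon as $C_0h\le c$, with no condition on $\theta$.
\end{proof}

\begin{remark}\label{rem:C2}
Suppose that $\gamma=1$ and $L$ is only $C^2$. Then $z$ need not be a twice differentiable function of the endpoints. In this case we read Definition~\ref{def:order} with $g_h$ a function of $P_h(x_0,x_1)=(x_0,(x_1-x_0)/h)$ instead of $z$, so that \eqref{eq:split} holds by hypothesis with $G_h=g_h$. Second derivatives of the flow were used only to obtain \eqref{eq:split}, so the rest of the proof is unchanged.
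\end{remark}

\begin{remark}
If consistency is assumed for small $h<0$, reversing time turns $-L_d$ into a discretization with step $|h|$ of the time-reversed Lagrangian, whose matrix $\mathcal W$ is again p.d. Neither method is affected by these changes of sign. The convergence statement therefore holds for negative steps too, with $|h|$ in place of $h$, while the Hessians become negative-definite.
\end{remark}

\subsection{Convergence on long time intervals}

The same estimate removes the bound on $Nh$ near a nondegenerate minimizer of the continuous action.

\begin{corollary}\label{cor:long}
Under the hypotheses of Theorem~\ref{thm:main}, let $q\colon[0,T]\to Q$ solve \eqref{eq:EL}. Suppose that for some $\kappa>0$,
\[
\int_0^TD^2L(q^{[\gamma]})(\eta^{[\gamma]},\eta^{[\gamma]})\,dt\ge\kappa\|\eta\|_T^2
\]
for all $C^{\gamma-1}$, piecewise $C^\gamma$ curves $\eta$ with $b_T(\eta)=0$. Then there is $\delta>0$ such that, for $h=T/N\le\delta$, both methods converge locally to every solution of \eqref{eq:DEL} with $(x_k,x_{k+1})=\Phi_h(z_k)$, $z_k\in U$ and $|z_k-q^{[2\gamma-1]}(t_k)|\le\delta$ for all $k$.
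\end{corollary}

\begin{proof}
Given $v\ne0$ with $v_0=v_N=0$, apply Proposition~\ref{prop:hessian} to each pair $(v_k,v_{k+1})$. The resulting curves join into a nonzero curve $\eta$ of the stated class. For small $\delta$, uniform continuity shows that $D^2L(q_{z_k}^{[\gamma]}(t))$ is within $\kappa/3$ of $D^2L(q^{[\gamma]}(t_k+t))$ for $0\le t\le h$, and also $C_0h\le\kappa/3$. Summing over $k$ gives $v^\top\mathrm H(x)v\ge\frac\kappa3\|\eta\|_T^2>0$, so Lemma~\ref{lem:jacobi} applies.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples, both with $\gamma=n=1$, satisfy the hypotheses of \cite[Theorem 14]{FMS} as printed and violate its conclusions.

\begin{example}[The telescoping term and the bound on $Nh$]
Take $L=\frac12(\dot q^2-q^2)$, $0<h<\pi/2$, and
\[
L_d=L_d^e=\frac{(x_0^2+x_1^2)\cos h-2x_0x_1}{2\sin h},\qquad
\mathrm H_k=\frac1{\sin h}\begin{pmatrix}\cos h&-1\\-1&\cos h\end{pmatrix}.
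\]
This $L_d$ is consistent to every order, but $\det\mathrm H_k=-1$. So $\mathrm H_k$ is never positive semi-definite, and Theorem~\ref{thm:main} cannot hold with $\lambda=0$.

Both methods reduce to $\bar x_k=(x_{k-1}+x_{k+1})/(2\cos h)$. For $x_0=x_N=0$, each iteration multiplies the guess $x_k=\epsilon\sin(k\pi/N)$ by $\cos(\pi/N)/\cos h$. This factor exceeds $1$ when $Nh>\pi$. Local convergence to the zero solution then fails, however small $h$ is.
\end{example}

\begin{example}[The derivative bounds]
Take $L=\frac12\dot q^2$, an integer $m\ge2$, and
\[
L_d=\frac{(x_1-x_0)^2}{2h}+\frac32h^{2m-1}\cos\frac{x_0}{h^m}.
\]
Then $|L_d-L_d^e|\le\frac32h^{2m-1}$, so the values of $L_d$ are accurate to as high an order as we wish. The zero sequence solves \eqref{eq:DEL}, and along it $\mathcal A_k=-1/(2h)$, $\mathcal B_k=1/h$ and $\mathcal C_k=-1/h$. For $N=3$, the expansion \eqref{eq:linear}, which needs only the invertibility of $\mathcal D$, holds with $J=\left(\begin{smallmatrix}0&2\\2&0\end{smallmatrix}\right)$. For every $h>0$, the zero solution therefore repels the iterates of both methods.
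\end{example}

\section{Conclusions}

Consistency to order $2\gamma-1$ supplies a factor $h^{2\gamma}$, and passing from initial values to endpoints costs a factor $h^{1-2\gamma}$. The discrete Hessian therefore agrees with the continuous second variation up to $\mathcal O(h)\|\eta\|_h^2$. This estimate can be summed over any number of steps, so the parallel methods inherit their local convergence from the positivity of the second variation. That positivity is automatic on short time intervals, and on long ones it is a real restriction.

\end{document}
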